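# Limits of Mean Latency Analysis for Weighted Round-Robin NoCs with Long Bursts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analytical models estimate the mean latency of a network-on-chip (NoC) much faster than simulation. For weighted round-robin (WRR) arbitration, Mandal et al. report errors of about 5–10%. This paper asks what accuracy such a model can guarantee. We consider a line of $n$ links with unbounded buffers and independent generalized geometric flows whose parameters are given in binary. At any fixed load below one, a closed formula gives the average latency within a factor $O(n\log^3 n)$. We prove that a factor $n^{1-\varepsilon}$ is PSPACE-hard for every $\varepsilon>0$. This holds with all weights equal to one, load at most $0.9$, and only one non-Bernoulli flow, whose mean burst length $b$ is exponentially large. For the latency of a single flow, a factor $b^{1/8}$ is PSPACE-hard and, under the Exponential Time Hypothesis, requires time $b^{\Omega(1)}$.

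## I. Introduction

NoC designers compare many configurations before building one, and cycle-accurate simulation is often too slow for this. Analytical models replace it with a few queueing formulas per router. Mandal et al. [1] give such a model for WRR arbitration and bursty traffic. It passes two moments of the traffic from each arbiter to the next, runs in milliseconds, and agrees well with simulation in their experiments.

That agreement is empirical. One might hope to turn it into a guarantee by using more moments, tracking correlations, or abandoning decomposition. We show that if burst lengths are unrestricted, no polynomial-time method has such a guarantee unless P = PSPACE. The obstacle already appears on a line, which has no routing choices, feedback or instability.

This paper makes three contributions, all for lines with unbounded buffers:

- It shows that the best polynomial-time approximation factor for the average latency at load at most $0.9$ is $n^{1\pm o(1)}$, assuming P ≠ PSPACE.
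- It shows that approximating the latency of one flow takes time at least a fixed power of the burst length, assuming the Exponential Time Hypothesis (ETH).
- It constructs a round-robin line whose response to one long burst evaluates a quantified Boolean formula and amplifies the answer exponentially.

The hard instances lie far outside the range of burstiness tested in [1], so they do not contradict those measurements.

## II. Related Work and Novel Contributions

The model in [1] belongs to the family of decomposition methods that includes the Queueing Network Analyzer [2]. Later methods propagate indices of dispersion [3] or learned descriptors of moments and correlations [4]. Gupta et al. [5] proved that two moments of the job size cannot give an accurate mean waiting time for the M/G/K queue. Their obstacle is missing information. In our setting the input specifies the traffic law completely.

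The closest computational lower bounds concern other problems, as Table I shows. Their hardness comes from a controller, an adversary, or feedback. We know of no earlier computational hardness of approximation for a steady-state mean in an acyclic network with independent sources and a fixed policy.

**Table I. Limits on queueing analysis.**

| Research | Quantity | Setting | Limit |
|---|---|---|---|
| Gupta et al. [5] | Mean wait | M/G/K queue | Two moments do not suffice |
| Papadimitriou, Tsitsiklis [6] | Optimal control | Multiclass networks | EXP-complete |
| Gamarnik, Katz [7] | Stability | Deterministic priority networks with feedback | Undecidable |
| Bouillard et al. [8] | Exact worst-case delay | Feed-forward networks, adversarial traffic | NP-hard |
| **This work** | **Mean latency** | **Round-robin line, independent sources** | **Approximation is PSPACE-hard, with a nearly tight factor** |

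Several tools are borrowed. The busy-period recursion in Section IV-A follows stability proofs for rings [9], and we combine it with standard dyadic chaining. Fluid approximation through the reflection map is also standard [10]. Evaluating a formula on exponentially long vectors goes back to Pratt and Stockmeyer [11], and [12] gives a continuous geometric version. Doubling the oscillations of a function at each layer appears in [13]. Storing a signal together with its complement is the usual dual-rail encoding. What is new is the realization of the computation by round-robin queues on a line, and the amplifier that makes its result visible in the average latency.

## III. Background and Overview

### A. Weighted Round-Robin on a Line

The line has links $1,\dots,n$, where $n\ge2$. Each link sends one packet per cycle whenever it has one. It has two unbounded FIFO queues: a *ring queue* for packets from the preceding link and a *source queue* for new packets. The arbiter alternates between them, serving up to $\omega_{\rm ring}$ and $\omega_{\rm src}$ packets per turn.

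We call the weights *admissible* if $\omega_{\rm src}\le\min(\omega_{\rm ring},2^n)$ at every link. This includes basic round-robin and the settings $(2,1)$ and $(3,1)$ used in [1]. With admissible weights, a ring queue that stays nonempty for $\tau$ cycles is served at least $(\tau-\omega_{\rm src})/2$ times.

Flow $f$ uses links $o_f,\dots,d_f$, and $|f|$ is the number of these links. Several flows may share a route. Injections are generalized geometric, as in [1]. In each cycle, independently of everything else, $f$ injects a batch with probability $q_f$. The batch size is geometric on $\{1,2,\dots\}$ with mean $b_f=1/(1-p_{\rm burst})$. The flow is *Bernoulli* if $b_f=1$. Simultaneous injections are queued in any fixed order.

We shift the clock of link $k$ by $k$ cycles, so that a packet that never waits crosses all its links in the same cycle. The line starts empty. By Little's law, the mean latency of $f$ is
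$$L_f=|f|+\frac{\text{mean number of queued packets of }f}{\lambda_f}.$$
Means are long-run time averages of expectations. They exist because the state is a countable Markov chain whose backlog is stochastically bounded by one integrable variable (Section IV-A).

**Table II. Main notation.**

| Symbol | Meaning |
|---|---|
| $\lambda_f=q_fb_f$ | Injection rate of flow $f$ |
| $b=\max_f b_f$ | Largest mean burst length |
| $\rho$ | Load: the largest total rate on a link |
| $\bar L=\sum_f\lambda_fL_f/\sum_f\lambda_f$ | Average latency |
| $S=\sum_f\lambda_f(2b_f-1)$ | Sum of second moments of the injections per cycle |
| $Z_f(s,t]$ | Injections of $f$ in cycles $s+1,\dots,t$, minus their mean |
| $R[g](t)=g(t)-\min_{s\le t}g(s)$ | Reflection: backlog of a queue with net input $g$ |

### B. Statement of the Results

An algorithm *approximates within a factor $F$* if it returns an interval $[x,Fx]$ containing the true value. A guaranteed 10% error would give $F=11/9$. Traffic parameters are rational numbers written in binary.

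**Theorem 1.** *Let $\widehat L=S/(2\sum_f\lambda_f)$. For every line with $\rho<1$ and any weights,*
$$\widehat L\le\bar L\le O\!\left(\frac{n\log^3n}{1-\rho}\right)\widehat L .$$

Call a line *simple* if $\rho\le0.9$ and all flows but one are Bernoulli.

**Theorem 2.** *For every $\varepsilon>0$, approximating $\bar L$ within $n^{1-\varepsilon}$ is PSPACE-hard on simple lines with all weights equal to one.*

**Theorem 3.** *On the same class of lines, approximating $L_f$ for a given one-hop Bernoulli flow within $b^{1/8}$ is PSPACE-hard. Under ETH, there is $\varepsilon_0>0$ such that no deterministic algorithm does so in time $b^{\varepsilon_0}$ times a polynomial in the input length.*

The gaps behind Theorems 2 and 3 hold simultaneously for all admissible weights.

## IV. Proposed Methodology and Approach

Section IV-A proves Theorem 1. The lower bounds then take four steps. We reduce mean backlogs to a fluid response (IV-B), evaluate a formula by reflections (IV-C), amplify the answer (IV-D), and realize these operations on a line (IV-E).

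### A. The Closed-Form Estimate

*1) Lower bound.* A batch of $\nu$ packets needs $\nu$ different cycles of its first link. Its latencies therefore sum to at least $\nu^2/2$. Hence $\sum_f\lambda_fL_f\ge S/2$.

*2) A pathwise upper bound.* Let $W_k(t)$ count the packets present after cycle $t$ that must still cross link $k$. It bounds the backlog of that link. Let $t'\le t$ be the last time at which both queues of link $k$ were empty. The link is busy throughout $(t',t]$, and $W_k(t')\le W_{k-1}(t')$, where $W_0=0$. Iterating gives times $t_0\le\dots\le t_n=t$, with $t_j=t$ for $j\ge k$, such that
$$W_k(t)\le\sum_fZ_f(t_{o_f-1},t_{d_f}]-\delta(t-t_0),\qquad\delta=1-\rho.\tag{1}$$

Extend the injections to negative times. Then $W_k(t)\le V+G$, where
$$V=\max_{\tau\ge0}\Big(\sum_fZ_f(t-\tau,t]-\frac{\delta\tau}2\Big),\qquad G=\max_{t_0\le\dots\le t_n=t}\Big(D-\frac{\delta(t-t_0)}2\Big),$$
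$$D=-\sum_f\big(Z_f(t_0,t_{o_f-1}]+Z_f(t_{d_f},t]\big).$$
The laws of $V$ and $G$ do not depend on $t$. By Kingman's bound [14], a random walk with step mean $-a<0$ and step variance $\sigma^2$ has expected maximum at most $\sigma^2/(2a)$. Thus $\mathbb EV\le S/\delta$.

*3) Bounding $G$.* Every nonnegative $\nu$ satisfies $\mathbb Ee^{-\theta(\nu-\mathbb E\nu)}\le e^{\theta^2\mathbb E\nu^2/2}$ for $\theta\ge0$. So a sum of independent injection counts, with second moments totaling $\Sigma$, falls $y$ below its mean with probability at most $e^{-y^2/(2\Sigma)}$.

Fix a power of two $T\ge1$ and consider sequences with $t-t_0\le T$. Split each interval in $D$ into maximal dyadic subintervals of $(t-T,t]$. Each flow has at most four pieces of length $T2^{-j}$. The second moments at level $j$ therefore total at most $4ST2^{-j}$.

The pieces at level $j$ are determined by the grid point or open cell of that level containing each $t_i$. As the $t_i$ are ordered, there are at most $n_j=\binom{n+2^{j+1}}{n}$ possibilities, and
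$$\ln n_j\le\min\{2^{j+1}\ln(n+1),\;n(j+2)\}.$$
By a union bound, with probability at least $1-2e^{-w}$ all these sequences satisfy
$$D\le\sum_j\sqrt{8ST2^{-j}(\ln n_j+j+w)}=O\big(\sqrt{ST}\,(\log^{3/2}n+\sqrt w)\big).\tag{2}$$
Here we used the first bound on $\ln n_j$ for $j\le2\log_2n$ and the second for larger $j$.

If $G>y>0$, take a sequence that witnesses this, and let $T$ be the least power of two that is at least $\max(t-t_0,y/\delta)$. Then $D>\delta T/4$. Suppose $y$ exceeds a large constant times $S\log^3n/\delta$. Apply (2) with $w$ a small constant times $\delta^2T/S$, and sum over powers of two $T\ge y/\delta$. This gives $\Pr(G>y)=O(e^{-\Omega(\delta y/S)})$, so $\mathbb EG=O(S\log^3n/\delta)$.

Summing over the links and adding $\sum_f\lambda_f|f|\le nS$ proves Theorem 1. ∎

### B. From Mean Backlog to a Fluid Response

A *design* gives the Bernoulli rate $c_j$ injected at each link $j$ and the fraction $\alpha_{jk}$ of it that crosses link $k>j$. The fractions are nonincreasing in $k$, so at most $n^2$ Bernoulli flows realize them. The slack of link $k$ is
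$$\delta_k=1-c_k-\sum_{j<k}\alpha_{jk}c_j .\tag{3}$$
We always take $c_1=0.02$ and add one bursty flow that uses only link 1.

The *fluid response* replaces the Bernoulli flows by constant rates and injects one burst, of size $x_0=4704$, at time $-4800$. The Bernoulli backlog $Q_1$ at link 1 has slope $0.02$ on $[-4800,-96]$, has slope $-0.98$ on $[-96,0]$, and is zero afterwards. For $k\ge2$ and $t\ge-4800$, put
$$N_k(t)=-\delta_kt-\sum_{j<k}\alpha_{jk}Q_j(t),\qquad Q_k=R[N_k].\tag{4}$$
These are the source backlogs when the ring queues stay empty. Ring traffic then reaches link $k$ at rate $1-c_k+N_k'$.

A design is *regular* if all $\delta_k\ge0.1$, all ring rates are at most $1/2$ at all times, and all $Q_k$ vanish for $t\ge3$. Let $A_k$ be the time integral of the fluid backlog of link $k$, including the burst itself when $k=1$. In a regular design each $Q_k$ is 1-Lipschitz, so $A_k=O(1)$.

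**Lemma 1.** *Take a regular design with admissible weights. Give the bursty flow mean batch size $b\ge C^n$ and probability $q=b^{-5/4}$, where $C$ is a large absolute constant. Then the line is simple, and the mean backlog of link $k$ is*
$$\Lambda A_k\pm2^{O(n)}b^{0.6},\qquad\Lambda=q(2b^2-b)/x_0^2=\Theta(b^{3/4}).$$
*The ring queue contributes at most $2^{O(n)}b^{0.6}$.*

*Proof.* The bursty flow adds only $b^{-1/4}$ to the load $0.02$ of link 1, so the line is simple.

*1) One burst.* Suppose a burst of size $X$ arrives in cycle 1 and no other arrives up to cycle $K$. Let $\Delta\ge1$ bound the initial total backlog, every $\omega_{\rm src}$, and the sum of $|Z_f(0,t]|$ over Bernoulli flows for all $t\le K$. Scale the fluid response by $X/x_0$ in both time and size, and start it at time 0. We claim that every queue stays within $2^{O(n)}\Delta$ of its fluid value up to time $K$.

In the fluid response, the amount of flow $f$ that has crossed any link of its route is $\lambda_f(t-Q_{o_f}(t)/c_{o_f})$. Let $E_k$ be the maximum over $t\le K$ of the absolute errors in these counts, summed over the Bernoulli flows on link $k$. Put $E_0=0$ and $E=E_{k-1}+\Delta$.

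For $k\ge2$, at most $\tau/2+2E$ ring packets arrive in any $\tau$ cycles. The service guarantee of Section III-A therefore keeps the ring backlog at $O(E)$. The total backlog is the reflection of arrivals minus elapsed time, so it is within $O(E)$ of $Q_k$. The same then holds for the source backlog.

For $k=1$, the total backlog is within $O(\Delta)$ of $(X-0.98t)^+$. Only $O(\Delta)$ other packets precede the end of the burst, so the burst's own backlog is within $O(\Delta)$ of $(X-t)^+$. The difference of these two functions is $Q_1$.

In both cases the source queue is FIFO. Hence, for some $t'\le t$, the departures of its Bernoulli flows differ from the numbers $\lambda_ft'$ by $O(\Delta)$ in total. Summing gives $c_kt'=c_kt-Q_k(t)\pm O(E)$. So $E_k=O(E_{k-1}+\Delta)$, which proves the claim.

*2) Bursts are usually isolated.* By (1), each backlog is at most $V(t)+G(t)$, where now
$$V(t)=\max_{\tau\ge0}\big(\text{bursty injections in }(t-\tau,t]-\tau/20\big),$$
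$$G(t)=\max_{\tau\ge0}\Big(2\sum_{f\text{ Bernoulli}}\max_{s\le\tau}|Z_f(t-s,t]|-\tau/20\Big).$$
A burst size $X$ satisfies $\mathbb Ee^{X/(2b)}\le2$, and $q\le1/(40b)$. The exponential supermartingale bound gives $\Pr(V>y)\le e^{-y/(2b)}$. Hoeffding's inequality gives $\Pr(G>y)\le n^{O(1)}e^{-y/(20n^4)}$.

Let $K=\lceil b^{1.01}\rceil$ and $t\ge2K$. Let $\mathcal E$ be the event that all of the following hold:

- $V(t-2K)\le K/100$.
- The window $(t-2K,t]$ contains at most one burst, and its size is at most $K/100$.
- $G\le b^{0.6}$ throughout the window, and $|Z_f|\le b^{0.6}$ on every subinterval of it for every Bernoulli flow.

Then $\Pr(\mathcal E^c)\le(2qK)^2+e^{-b^{\Omega(1)}}=O(b^{-0.48})$.

*3) Averaging.* Predict each backlog at time $t$ by adding the scaled fluid responses to the bursts of the last $K$ cycles. Suppose $\mathcal E$ holds. If there is no such burst, then $V(t)=0$, and the error is at most $b^{0.6}$. If there is one, then $V=0$ just before it, and step 1 applies with $\Delta=n^2b^{0.6}$.

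The backlog and the prediction are always at most $2(V(t)+G(t))+K$. By the tail bounds, $\mathcal E^c$ contributes $O(K\Pr(\mathcal E^c)+1)=O(b^{0.53})$ to the expected error.

Finally, a burst of size $X\le K/2$ has a response whose values over $K$ cycles sum to $(X/x_0)^2A_k+O(X)$. Larger bursts contribute $O(1)$ to the expected prediction. That expectation is therefore $\Lambda A_k+O(1)$. ∎

### C. Evaluating a Formula by Reflections

Functions in this subsection and the next are defined on $[0,2]$. A *program* starts from $u_0(t)=(t-1)^+$ and forms *gates*
$$u_i=R\Big[a_it+\sum_{j<i}a_{ij}u_j\Big],\qquad 1\le i\le p,$$
with rational coefficients. It is *normalized* if $|a_i|+\sum_j|a_{ij}|\le1$ for every $i$. Reflection does not increase a Lipschitz constant. Hence the functions of a normalized program are 1-Lipschitz, nonnegative, and zero at $0$.

For $1\le\beta\le2$, the *tent* $\tau_\beta=R[((\beta-1)t-\beta u_0)/3]$ is a normalized gate, and
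$$(t-\beta)^+=3\tau_\beta-(\beta-1)t+\beta u_0.\tag{5}$$
So any continuous piecewise linear function that vanishes at $0$ and has its breakpoints in $[1,2]$ is a linear combination of $t$, $u_0$ and one tent per breakpoint.

Let $\Psi$ be a quantified 3-CNF formula with $r\ge1$ clauses and variables $y_m,\dots,y_1$, listed from the outermost quantifier. Let $v$ be the number of violated clauses when the existential player minimizes it and the universal player maximizes it. Then $v=0$ if $\Psi$ is true, and $1\le v\le r$ otherwise.

**Lemma 2.** *One can construct in polynomial time a normalized program with $p=O(m+r)$ gates and a rational $\sigma\ge2^{-O(m+r)}$ such that $0\le u_p\le\sigma v$, with $u_p=0$ on $[0,1]$ and $u_p=\sigma v$ on $[3/2,2]$.*

*Proof.* Put $T=2^{m+1}$ and use the variable $x=2Tu_0(t)\in[0,2T]$. Reflection commutes with this monotone change of time. The program has five phases.

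*1) Tents.* Use (5) to obtain $(x-T)^+$, $\min(x,|x-T|)$, and $\min(x,2^i)$ for $0\le i\le m$.

*2) Counter.* Let $y_i(x)$ be the binary digit of $x$ with weight $2^i$, and let $B_i(x)=\int_0^xy_i$. Then $B_{m+1}=(x-T)^+$, and
$$B_{i-1}=\tfrac12\big(R[x-3B_i]+R[3B_i-2x]+x\big)-\min(x,2^{i-1}).$$
To check this, divide each period of $y_i$ into quarters. For $g=x-3B_i$, the function $R[g]-g$ has slope 2 on every fourth quarter and slope 0 elsewhere. For $g=3B_i-2x$, it has slope 2 on every second quarter and on the very first quarter, and slope 0 elsewhere. The digit $y_{i-1}$ is one exactly on the second and fourth quarters.

*3) Clauses.* The digits $y_1,\dots,y_m$ are constant on each interval $[2w,2w+2)$ with $w$ an integer, and they give an assignment. For a clause, let $g$ be $x-2(x-B_0)$ minus the integrals of its literals. Each such integral is $B_i$ or $x-B_i$.

On $[2w,2w+1]$ the slope of $g$ is at most $-1$. On $[2w+1,2w+2]$ it is 1 if the clause is violated and at most 0 otherwise. By induction on $w$, $R[g](2w+1)=0$, and $R[g](2w+2)$ is the indicator of violation. Let $F_1$ be the sum of these gates. It counts violated clauses and has Lipschitz constant at most $K_1=4r$.

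*4) Quantifiers.* We maintain the following invariant. At the right end of each dyadic block of length $2^i$ in $[0,T]$, $F_i$ equals the value of the game with $y_i,\dots,y_m$ fixed to the digits of that block. Let $\chi=1$ if $y_i$ is universal and $\chi=-1$ otherwise. Set
$$U=r(x-B_i)-(K_i+r)(x-2B_{i-1}),\qquad F_{i+1}=F_i+\chi R[-\chi F_i-U].$$
Then $F_{i+1}$ has Lipschitz constant at most $K_{i+1}=3K_i+2r$, and
$$\chi F_{i+1}(x)=\max_{s\le x}\big(\chi F_i(s)+U(s)\big)-U(x).$$

Let $x\le T$ be a positive multiple of $2^{i+1}$. The quantity $s-2B_{i-1}(s)$ is the distance from $s$ to $2^i\mathbb Z$. So rounding $s$ to the nearest multiple of $2^i$ does not decrease the maximized expression. At these multiples, $0\le F_i\le r$. Also $U(x-2^i)=U(x)$, while $U\le U(x)-r$ at all earlier multiples. Hence
$$\chi F_{i+1}(x)=\max\{\chi F_i(x-2^i),\,\chi F_i(x)\}.$$
This preserves the invariant, and so $F_{m+1}(T)=v$.

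*5) Output.* The function $g=F_{m+1}-K_{m+1}\min(x,|x-T|)$ satisfies $g(0)=0$, $g\le v$ and $g(T)=v$. Its running maximum $g+R[-g]$ equals its own reflection. We take this as the last gate.

To normalize, put $w_0=1$ and $w_i=1+|a_i|+\sum_j|a_{ij}|w_j$, and divide gate $i$ by $w_i$. Coefficients on gates of the same phase have absolute value at most $3/2$, and all others are $2^{O(m+r)}$. There are only five phases, so $w_p=2^{O(m+r)}$. Take $\sigma=1/w_p$. ∎

### D. Amplifying the Answer

The output of Lemma 2 is too small to affect the average latency. We enlarge it with a cascade in which each stage passes on only a fraction $\gamma=0.55$ of its signal. Each stage takes a difference of two earlier values, so the gain per stage is about $2\gamma=1.1$.

**Lemma 3.** *For $J\ge2$, one can compute in time polynomial in $J$ continuous piecewise linear functions $g_1,\dots,g_{J+1}$ with the following properties. Each vanishes at $0$, has $O(J)$ rational breakpoints, all in $[1,2]$, and has slopes $O(J^3)$.*

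*Let $0\le\xi\le1.1^{-J}/2$. Let $Y_0$ be continuous, with $0\le Y_0\le\xi$, $Y_0=0$ on $[0,1]$ and $Y_0=\xi$ on $[3/2,2]$. Put*
$$Y_j=R[g_j-\gamma Y_{j-1}],\qquad1\le j\le J+1.\tag{6}$$
*Then $\int_0^2Y_{J+1}\ge1.1^J\xi/(30J^3)$, and $Y_{J+1}\equiv0$ if $\xi=0$.*

*Proof.* Let $\eta=1/(2J(J+1))$. For $1\le i\le J$ and $0\le j\le J$, define
$$\beta_i=\frac32+\frac{i-1}{2J},\qquad I_{j,i}=[\beta_i,\ \beta_i+(J+1-j)\eta].$$
For $1\le j\le J$, let $h_j=\min(t,1)$ except on the intervals $I_{j-1,i}\setminus I_{j,i}$. On the $i$th of these, $h_j$ falls linearly from $1$ to $-i$ at the midpoint and rises linearly back. We call this dip $i$.

Put $h_0=h_{J+1}=0$ and $g_j=h_j+\gamma R[h_{j-1}]$. These functions have the stated form. The differences $e_j=Y_j-R[h_j]$ satisfy
$$e_j=R[h_j-\gamma e_{j-1}]-R[h_j].$$
Each $e_j$ vanishes on $[0,1]$. Reflection is 2-Lipschitz in the supremum norm, so $\|e_j\|_\infty\le1.1^j\xi$. This settles the case $\xi=0$, and it gives $\gamma\|e_j\|_\infty<1/2$ for $j\le J$.

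We show by induction on $j\le J$ that $e_j$ has a constant value $e_{j,i}$ on $I_{j,i}$. This holds for $j=0$ with $e_{0,i}=\xi$. Let $t\in I_{j,i}$. If $i=1$, both $h_j$ and $h_j-\gamma e_{j-1}$ attain their minimum over $[0,t]$ at $0$. If $i\ge2$, both attain it at the bottom of dip $i-1$. Indeed, $e_{j-1}$ is constant on that dip, and on the rest of $[0,t]$ the function $h_j$ is higher than that bottom by at least 1.

With $e_{j,0}=0$, it follows that $e_{j,i}=-\gamma(e_{j-1,i}-e_{j-1,i-1})$. Therefore
$$e_{J,i}=(-\gamma)^J(-1)^{i-1}\binom{J-1}{i-1}\xi .$$
The negative terms sum to $-1.1^J\xi/4$, so some $e_{J,i}\le-1.1^J\xi/(4J)$. Finally, $Y_{J+1}=R[-\gamma e_J]\ge-\gamma e_J$. Integrating over $I_{J,i}$, which has length $\eta\ge1/(4J^2)$, gives the bound. ∎

### E. Realizing the Computation on a Line

All ring traffic shares one queue, so a source queue sees only the sum of the signals that pass it. We therefore carry each signal together with its complement, and end one of the two flows just before the link that needs the signal. Fix $\kappa=10^{-5}$.

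**Lemma 4.** *Take a normalized program $u_0,\dots,u_p$, further tents $u_{p+1},\dots,u_{p+\ell}$, and integers $J,H\ge0$ and $M\ge1$. Let each of $g_1,\dots,g_{J+1}$ be a rational combination of $t$, $u_0$ and these tents, with absolute coefficients summing to at most $H$. Allow $g_1$ an extra rational term $\zeta u_p$ with $|\zeta|\le\kappa^{3p}$. Define $Y_j$ by (6) with $Y_0=0$.*

*One can construct a regular design with $n=2(p+\ell)+J+M+5$ links, in time polynomial in $n$ and the size of these data. Each of its last $M$ links injects only a one-hop flow, of rate at least $1/2$, and satisfies*
$$Q_k=zY_{J+1}\ \text{ on }[0,2],\qquad z=\Omega\!\left(\frac1{(\ell+1)(J+1)(H+1)}\right).$$
*If $Y_{J+1}\equiv0$, these links have $Q_k=0$ at all times.*

*Proof.*

*1) The first three links.* Let $\alpha_{12}=0.5$, $\alpha_{13}=0.35$, and $\alpha_{1k}=0$ for $k\ge4$. Let $c_2=0.51$ and $\alpha_{2k}=0.21$ for all $k\ge3$. By (4), $Q_2$ has slope $0.01$ on $[-96,0]$, has slope $-0.48$ on $[0,2]$, and is zero elsewhere. The ring rate at link 2 is at most $1/2$.

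The ring rate at link 3 is $0.455$ on $[-96,0]$, is $0.2149$ on $[0,2]$, and is smaller elsewhere. Define $c_3$ and $\mu$ by
$$96(c_3-0.545)=0.7851-c_3=\mu,$$
so that $c_3\approx0.5475$ and $\mu\approx0.2376$. Then $Q_3$ rises to $\mu$ during $[-96,0]$ and equals $\mu(1-t)^+$ afterwards. On $[0,2]$ it differs from $\mu u_0$ by an affine function. All three slacks exceed $0.1$.

*2) Layout and targets.* Starting with $P_0=3$, place two consecutive *storage links* $P_i,\bar P_i$ for each $0\le i\le p+\ell$. After them place one *filler link*, $J$ *cascade links* and $M$ *readers*. Use the scales
$$s_i=\mu\kappa^{3i}\ \ (i\le p),\qquad s_i=\frac{\mu\kappa^3}{\ell+1}\ \ (i>p),\qquad z=\frac{\mu\kappa^6}{(\ell+1)(J+1)(H+1)}.$$
We will obtain the following net inputs and backlogs on $[0,2]$.

| Link | Target for $N_k(t)-N_k(0)$ | $Q_k$ |
|---|---|---|
| $P_i$, $i\ge1$ | $s_i(a_it+\sum_ja_{ij}u_j)$ | $s_iu_i$ |
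| $\bar P_i$ | $\kappa s_i(t-u_i)$ | $\kappa s_i(t-u_i)$ |
| Filler | any decreasing function | $0$ |
| Cascade link $j$, or a reader with $j=J+1$ | $z(g_j-\gamma Y_{j-1})$ | $zY_j$ |

The second row is consistent because $t-u_i$ is nondecreasing. Except at the filler, every target is $\kappa$-Lipschitz. For the last row, the constant is at most $z(H+1)/(1-\gamma)$.

*3) Routes.* A *consumer* is a link $P_i$ with $i\ge1$, a cascade link, or the whole block of readers. For each term $au_j$ in a consumer's target, send two flows toward it:

- a fraction $|a|/s_j$ of the traffic injected at $P_j$;
- a fraction $|a|/(\kappa s_j)$ of the traffic injected at $\bar P_j$.

Up to affine functions, these contribute $-|a|u_j$ and $+|a|u_j$ to the net input (4) of each link they cross. They cancel while they travel together. The flow contributing $au_j$ crosses the consumer and then exits. The other exits just before the consumer.

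Add a flow from $P_j$ that exits after $\bar P_j$, so that exactly a fraction $\kappa$ of the traffic of $P_j$ crosses $\bar P_j$. In the chain formed by the filler and the cascade links, send a fraction $\gamma$ of each link's injected traffic across the next link. For the last link of the chain, send it across all readers. All remaining traffic travels one hop.

We check that these fractions are available. Call $|a|/(\kappa s_j)$ the *cost* of a term. A term in $u_j$ for gate $i\le p$ costs at most $\kappa^{3(i-j)-1}$. Any link lies between $P_j$ and $P_i$, inclusive, for at most $d+1$ pairs with $i-j=d$. These terms therefore cost at most $3\kappa^2$ at any link. The terms for the further tents cost at most $\kappa^2$ in total, and those for the $g_j$ cost at most $2\kappa^2$. So the fractions are available, and those from storage links sum to at most $2\kappa$ at every link.

*4) Rates.* Let $k\ge4$ be any link other than the filler, and substitute the intended backlogs for the $Q_j$. By step 3, the target of link $k$ equals
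$$\theta_kt-\sum_{3\le j<k}\alpha_{jk}\big(Q_j(t)-Q_j(0)\big)$$
for a rational $\theta_k$ that can be read off from the coefficients. Comparing slopes gives $|\theta_k|\le\kappa+2\kappa+\gamma\kappa\le4\kappa$. On $[0,2]$, link 2 adds slope $0.21\cdot0.48=0.1008$ to $N_k$. We therefore set $\delta_k=0.1008-\theta_k$ and solve (3) for $c_k$. At the filler we set $c_k=0.511$, which leaves slack at least $0.38$.

For storage links $k\ge4$ this gives $c_k=0.7921\pm6\kappa$. For cascade links and readers it gives $c_k=0.7921-\gamma c'\pm6\kappa$, where $c'$ is the rate of the chain link feeding them. By induction, these rates lie in $[0.51,0.512]$. The rates solve a triangular rational system, so they have polynomial length.

*5) The whole trajectory.* Before time 0, $Q_2$ and $Q_3$ are nondecreasing. By induction on $k\ge4$, we have $N_k'<0$ and $Q_k=0$ there. On $[0,2]$, induction on $k$ gives the table. At the filler, $N_k'\le-0.38+0.1008+2\kappa<0$.

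After time 2, links 1, 2 and 3 are empty. We claim that $-0.101\le Q_k'\le0$ for all $k\ge4$. If this holds for the earlier links, the filler stays empty. At every other link, $\sum_{j\ge4}\alpha_{jk}\le0.56$, so
$$-0.101\le N_k'\le-0.1+0.56\cdot0.101<-0.04 .$$
This proves the claim. It also shows that a queue that is empty at time 2 stays empty. Since $Q_k(2)\le2\kappa$, all queues are empty by time 3.

For $k\ge4$ we have $\delta_k\ge0.1$, and the ring rate is always at most $1-0.51+\kappa<1/2$. The design is regular. ∎

## V. Hardness Results

We use two standard facts. Deciding the truth of a quantified 3-CNF formula is PSPACE-complete [15]. Under ETH, there is $c>0$ such that 3-SAT with $m$ variables and $r$ clauses cannot be decided in time $O(2^{c(m+r)})$ [16].

### A. Average Latency: Proof of Theorem 2

We may assume that $1/\varepsilon$ is an integer. Apply Lemma 2 to $\Psi$. Choose $J=O(m+r)$ with $J\ge2$ and $1.1^{-J}\le\sigma\kappa^{3p}$. The function
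$$e=\frac{1.1^{-J}}{2r\sigma}\,u_p$$
meets the conditions on $Y_0$ in Lemma 3, with $\xi=1.1^{-J}v/(2r)$.

Apply Lemma 4 to the functions of Lemma 3, with $g_1$ replaced by $g_1-\gamma e$. By (5), we can take $\ell=O(J^2)$ and $H=O(J^4)$. Each reader has area $0$ if $\Psi$ is true, and area at least $z/(60rJ^3)$ if $\Psi$ is false.

Choose an integer $\Pi$, polynomial in $m+r$ and independent of $M$, that bounds three quantities: $60rJ^3/z$, the number of other links, and their total area. Choose $M$ so that $n=(5\Pi^2)^{1/\varepsilon}$. Then $M\ge n/2$. The total area is at most $\Pi$ if $\Psi$ is true and at least $n/(2\Pi)$ if it is false.

Take $b=2^{4C'n}$ for a large integer constant $C'$. By Lemma 1 and the bound $\sum_f\lambda_f|f|\le n$, the sum $\sum_f\lambda_fL_f$ is within $\Lambda/4$ of $\Lambda\sum_kA_k$. Hence
$$\sum_f\lambda_fL_f\le1.25\,\Lambda\Pi\quad\text{if }\Psi\text{ is true},\qquad\sum_f\lambda_fL_f\ge0.45\,\Lambda n/\Pi\quad\text{if }\Psi\text{ is false}.$$
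The ratio of these thresholds exceeds $n/(5\Pi^2)=n^{1-\varepsilon}$. The instance has polynomial length and $\sum_f\lambda_f$ is known, so an approximation of $\bar L$ within $n^{1-\varepsilon}$ decides $\Psi$. ∎

### B. Latency of One Flow: Proof of Theorem 3

No amplifier is needed. Apply Lemma 4 to the program of Lemma 2, with $\ell=J=H=0$, $M=1$ and $g_1=\kappa^{3p}u_p$. The line has $n=O(m+r)$ links, and $Y_1=\kappa^{3p}u_p$. The last link has area $0$ if $\Psi$ is true. Otherwise its area is at least $z\kappa^{3p}\sigma/2\ge2^{-O(m+r)}$.

Let $f$ be the flow injected at that link. Take $b=2^{4C'(m+r)}$ for a large integer constant $C'$. Lemma 1 gives
$$L_f\le b^{0.61}\quad\text{if }\Psi\text{ is true},\qquad L_f\ge b^{0.74}\quad\text{if }\Psi\text{ is false}.$$
An approximation within $b^{1/8}$ therefore decides $\Psi$.

Now let all quantifiers be existential. An algorithm with the running time in the theorem would decide 3-SAT in time $2^{4C'\varepsilon_0(m+r)}(m+r)^{O(1)}$. For small $\varepsilon_0$ this contradicts ETH. ∎

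### C. Scope of the Results

*Weights.* Neither the traffic nor the thresholds depend on the admissible weights. Both theorems therefore hold for the weight settings tested in [1]. They also hold for estimating the best latency attainable over all admissible weights. This concerns the optimal value, and does not show that good weights are hard to find.

*Topology.* A line is a row of a mesh with XY routing, or an arc of a ring. The lower bounds carry over to these networks, with $n$ the length of the row or arc. Theorem 1 is proved only for lines.

## VI. Conclusion and Future Work

On a WRR line with unbounded buffers and load at most $0.9$, a two-moment formula gives the average latency within $O(n\log^3n)$. If burst lengths are unrestricted and P ≠ PSPACE, no polynomial-time model improves this factor by a power of $n$. A guarantee comparable to the errors observed in [1] must therefore restrict the instances. Under ETH, a guarantee for individual flows requires running time that grows at least as a power of the burst length.

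Three questions remain open: the complexity for bounded burst lengths, the complexity with finite buffers, and the best approximation factor on two-dimensional meshes.
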